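\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Nearly consistent completions of group-valued pairwise comparison data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study incomplete pairwise comparison matrices with entries in an arbitrary group with a bi-invariant metric. Inconsistency is measured by the largest distance of a triad product from the identity. When the graph of the specified entries is chordal, some completion increases this measure by a factor of at most $6$. More generally, suppose that the graph is connected, with $n$ vertices and maximum degree $\Delta$, and that each cycle of length $k$ can be filled with at most $\iota(k-2)$ triangles, $\iota\geq1$. Then a factor $O(\iota^{2}\min\{\sqrt{\log n},\,\iota\log\Delta\})$ suffices in every such group, and a factor $O(\iota^{2}\log\log n)$ in every normed space. For each fixed $\iota\geq45$, the orders $\sqrt{\log n}$, $\log\Delta$ and $\log\log n$ are best possible, when the group or space may vary with the graph. The filling condition is also necessary, so it characterizes the families of patterns of bounded degree for which one factor serves all groups. The same construction shows that every word hyperbolic group has a combing by paths with bounded area.
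\end{abstract}

\section{Introduction}

A \emph{norm} on a group $\Gamma$ is a nonnegative function $\|\cdot\|$ that vanishes exactly at the identity $1$ and satisfies
\[
\|g^{-1}\|=\|g\|,\qquad\|gh\|\leq\|g\|+\|h\|,\qquad\|hgh^{-1}\|=\|g\|.
\]
Equivalently, $\|gh^{-1}\|$ is a bi-invariant metric. An $n$-by-$n$ matrix $A=[a_{ij}]$ over a normed group is \emph{reciprocal} if $a_{ii}=1$ and $a_{ji}=a_{ij}^{-1}$. It is \emph{consistent} if $a_{ij}=w_{i}w_{j}^{-1}$ for some \emph{weights} $w_{i}\in\Gamma$. Ratio comparisons are the case of the positive reals, with $\|g\|=|\ln g|$. Comparisons on several criteria take values in $\mathbb{R}^{p}$ or $\mathbb{Z}^{p}$ (written additively), relative orientations are rotations, and matchings between objects are permutations.

In a \emph{partial reciprocal matrix}, PRM, the off-diagonal entries are specified only on the edges of a graph $G$. We measure its inconsistency by
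\[
T(A)=\max\{\|a_{ij}a_{jk}a_{ki}\|:ijk\text{ is a triangle of }G\},
\]
with $T(A)=0$ if there is no triangle. Let $T^{\ast}(A)$ be the infimum of $T(B)$ over the reciprocal completions $B$ of $A$. Furtado and Johnson \cite{FJ} proved that $T^{\ast}(A)=T(A)$ for ratio comparisons on a chordal graph. Their argument rests on the fact that pairwise intersecting intervals have a common point.

We ask on which patterns nearly consistent data have a nearly consistent completion, whatever the kind of comparison. Let $\kappa(G)$ be the least $c\geq1$ such that $T^{\ast}(A)\leq c\,T(A)$ for every normed group and every PRM over it with graph $G$. If there is no such $c$, put $\kappa(G)=\infty$. In Section \ref{s2} we show that the equality of \cite{FJ} fails in most normed spaces, but that $\kappa(G)\leq6$ for every chordal graph.

In a chordal graph, a cycle of length $k$ can be filled with $k-2$ triangles. For a general graph, let $\iota(G)$ be the least $c\geq1$ such that $c(k-2)$ triangles always suffice (precise definitions are in Section \ref{s1}). Our main result, in Section \ref{s3}, is that a connected graph with $n\geq4$ vertices and maximum degree $\Delta$ satisfies
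\begin{equation}
\iota(G)\leq\kappa(G)\leq C\,\iota(G)^{2}\min\left\{\sqrt{\log n},\ \iota(G)\log\Delta\right\}. \label{main}
\end{equation}
Here and below, $\log$ is to base $2$, and $C$ denotes an absolute constant, not always the same. Thus, on a family of patterns of bounded degree, $\kappa$ is bounded if and only if $\iota$ is. In Section \ref{s4} we prove matching lower bounds. Among the $n$-vertex graphs with $\iota(G)\leq\iota_{0}$, for any fixed $\iota_{0}\geq45$, the worst factor by which completion must increase $T$ is as follows.
\begin{center}
\begin{tabular}{l|c}
values of the comparisons & worst factor\\\hline
positive ratios & $\Theta(1)$\\
arbitrary real normed spaces & $\Theta(\log\log n)$\\
arbitrary normed groups & $\Theta(\sqrt{\log n})$
\end{tabular}
\end{center}
The first line follows from a classical argument. In the other two, the space or group in the lower bound grows with $n$. Section \ref{s5} gives an application to hyperbolic groups, and Section \ref{s6} lists what remains open.

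For ratios, $T$ is the logarithm of the measure $MT$ of \cite{FJ}, and an increasing function of Koczkodaj's index \cite{Kocz}. See \cite{CB} for a survey of incomplete comparisons. Group-valued comparisons and their triad measures appear in \cite{KSW,Magnot}, and cycle products with bi-invariant metrics are used for group synchronization in \cite{LS}. The closest earlier results to (\ref{main}) come from geometric group theory. Gersten \cite{Gersten} connected linear filling inequalities with the existence of weights of bounded error, in the language of $\ell_{\infty}$-cohomology. Mineyev \cite{Mineyev} obtained such weights on Cayley graphs of hyperbolic groups, for data in any normed space, by taking real linear combinations of paths. His constants depend on the graph. A general group permits no such averaging, and the table shows that this changes the order of growth.

\section{Background\label{s1}}

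Graphs of PRM's are assumed connected. (Components may be joined by arbitrary comparisons without creating cycles.) For a walk $W=v_{0}v_{1}\cdots v_{k}$ in $G$, let $a(W)=a_{v_{0}v_{1}}\cdots a_{v_{k-1}v_{k}}$, and let $W^{-1}$ be the reverse walk. Consecutive repetitions of a vertex are ignored. Two walks are \emph{equivalent} if one is obtained from the other by inserting and deleting backtracks $uvu$. Equivalent walks have the same product.

A closed walk $W$ is \emph{built from} closed walks $W_{1},\ldots,W_{m}$ if it is equivalent to a walk of the form $P_{1}W_{1}P_{1}^{-1}\cdots P_{m}W_{m}P_{m}^{-1}$. In that case
\begin{equation}
\|a(W)\|\leq\|a(W_{1})\|+\cdots+\|a(W_{m})\|. \label{built}
\end{equation}
The \emph{area} of $W$ is the least number of triangles from which it is built, or $\infty$ if there is none. Area is unchanged by reversal, by conjugation with a walk, and by a change of starting point. Then $\iota(G)\in[1,\infty]$ is the least $c\geq1$ such that every cycle of length $k$ has area at most $c(k-2)$. A graph is \emph{chordal} if it has no induced cycle of length at least $4$. Splitting cycles along chords gives $\iota(G)=1$ for these graphs. Many other graphs have small $\iota$. For instance, Euler's formula gives $\iota(G)\leq5$ for a triangulated disc whose interior vertices have degree at least $7$.

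The corresponding quantity for the data is
\[
\mu(A)=\max\left\{\frac{\|a(\gamma)\|}{k-2}:\gamma\text{ is a cycle of }G\text{ of length }k\geq3\right\},
\]
with $\mu(A)=0$ for a tree. By splitting at repeated vertices, any closed walk is built from cycles of no greater total length. So a closed walk $W$ of length at most $k$, with $k\geq2$, satisfies
\begin{equation}
\|a(W)\|\leq(k-2)\mu(A). \label{walk}
\end{equation}

\begin{lemma}
\label{basic}Let $A$ be a PRM with graph $G$.

(a) $T(A)\leq\mu(A)\leq T^{\ast}(A)$. If $\iota(G)$ is finite, then $\mu(A)\leq\iota(G)T(A)$.

(b) If $\|w_{i}^{-1}a_{ij}w_{j}\|\leq e$ on every edge, then putting $w_{i}w_{j}^{-1}$ in each unspecified position gives a completion $B$ with $T(B)\leq\max\{T(A),2e\}$.

(c) If $\Gamma=\mathbb{R}$ with its usual norm, then $T^{\ast}(A)\leq2\mu(A)$.
\end{lemma}

\begin{proof}
Part (a) follows from (\ref{built}), since a cycle of length $k$ has area at most $k-2$ in the complete graph. For (b), replacing each $b_{ij}$ by $w_{i}^{-1}b_{ij}w_{j}$ conjugates the triad products and turns the new entries into $1$. For (c), give the arc $ij$ the cost $\mu(A)+a_{ij}$. No closed walk has negative cost. Let $w_{i}$ be the least cost of a walk from $i$ to a fixed vertex. Then $w_{i}\leq\mu(A)+a_{ij}+w_{j}$ for both orientations of each edge, so (b) applies with $e=\mu(A)$.
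\end{proof}

Part (c), which covers ratios after taking logarithms, is the familiar maximum cycle mean argument; compare \cite{EvdD}. The lower bound in (\ref{main}) comes from using the walks themselves as data.

\begin{lemma}
\label{nec}For every connected graph, $\iota(G)\leq\kappa(G)$.
\end{lemma}

\begin{proof}
We may assume that $G$ has a cycle. Fix a vertex $o$ and walks $P_{i}$ from $o$ to $i$. Let $\Gamma$ be the group of equivalence classes of closed walks at $o$, and let $a_{ij}$ be the class of $P_{i}\cdot ij\cdot P_{j}^{-1}$. If all areas are finite, then area is a norm on $\Gamma$, for which $T(A)=1$ and $\mu(A)=\iota(G)$. Lemma \ref{basic}(a) gives the claim. Otherwise, pass to the quotient of $\Gamma$ by the normal subgroup of classes of finite area, and give every nonidentity element norm $1$. Then $T(A)=0<\mu(A)$, so $\kappa(G)=\infty$.
\end{proof}

Our upper bounds reverse this construction. We choose walks $P_{v}$ from $o$ to $v$ and put $w_{v}=a(P_{v})^{-1}$, so that
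\begin{equation}
w_{u}^{-1}a_{uv}w_{v}=a(P_{u}\cdot uv\cdot P_{v}^{-1}). \label{cone}
\end{equation}
Such a family of walks is known as a combing, or as a cone \cite{DD}. The difficulty lies in choosing it. We will use the following quantitative form of Assouad's embedding theorem. A metric space is \emph{$M$-doubling} if each ball can be covered by $M$ balls of half the radius.

\begin{theorem}
\label{NN}\cite{NN} Let $\frac{1}{2}<\theta<1$ and $M\geq2$. If $(X,\rho)$ is a separable $M$-doubling metric space, then $(X,\rho^{\theta})$ has a bi-Lipschitz embedding in Euclidean space $\mathbb{R}^{N}$, with $N\leq C\log M$ and distortion at most $C\left(\frac{\log M}{1-\theta}\right)^{2}$.
\end{theorem}

\section{Nearly consistent completions: chordal patterns\label{s2}}

We first see why some increase in $T$ must be allowed.

\begin{theorem}
Let $X$ be a finite-dimensional real normed space. Every PRM $A$ over $X$ with a chordal graph has a completion $B$ with $T(B)=T(A)$ if and only if the unit ball of $X$ is a parallelotope.
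\end{theorem}

\begin{proof}
If the ball is a parallelotope, the norm is the maximum norm in suitable coordinates, and the theorem of \cite{FJ} may be applied to each coordinate.

Conversely, take pairwise intersecting unit balls with centers $g_{1},\ldots,g_{m}$. On the vertices $u,v,1,\ldots,m$, leave only the pair $uv$ unspecified, and put
\[
a_{uj}=g_{j},\qquad a_{jv}=0,\qquad a_{jk}=\tfrac{1}{2}(g_{k}-g_{j}).
\]
The graph is chordal and $T(A)\leq1$. If $T(B)\leq1$, then $b_{uv}$ lies in all the balls. By a theorem of Sz\H{o}kefalvi-Nagy \cite{Nagy}, a convex body is a parallelotope if every finite family of its pairwise intersecting translates has a common point.
\end{proof}

The increase is, nevertheless, bounded independently of both the group and the chordal graph. The proof uses the breadth-first layering by which chordal graphs are approximated by trees in \cite{BCD}.

\begin{theorem}
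\label{chordal}Every PRM $A$ with a chordal graph, over any normed group, has a completion $B$ with $T(B)\leq6\,T(A)$.
\end{theorem}

\begin{proof}
Fix a vertex $o$, and let $L_{i}$ be the set of vertices at distance $i$ from $o$. A \emph{branch of depth $i$} is a connected component of the subgraph induced on $L_{i}\cup L_{i+1}\cup\cdots$. A branch $D$ of depth $i\geq1$ lies in a unique branch $D^{\prime}$ of depth $i-1$, its parent. This makes the branches a rooted tree. Let $S(D)$ be the set of vertices in $L_{i-1}$ with a neighbor in $D$.

The set $S(D)$ is a clique. Indeed, suppose that two of its vertices are not adjacent. Join them by a shortest path with interior in $D$, and by a shortest path with interior in $L_{0}\cup\cdots\cup L_{i-2}$. These paths form an induced cycle of length at least $4$.

Let $i\geq2$. The neighbors in $L_{i-2}$ of a vertex $s\in S(D)$ form a nonempty subset of the clique $S(D^{\prime})$. These subsets are nested. For, if $p$ were adjacent to $s$ but not to $s^{\prime}$, and $p^{\prime}$ to $s^{\prime}$ but not to $s$, then $spp^{\prime}s^{\prime}s$ would be an induced cycle. So some vertex $c(D)\in S(D^{\prime})$ is adjacent to all of $S(D)$. For branches of depth $0$ or $1$, put $c(D)=o$. In every case, $c(D)$ and $c(D^{\prime})$ are equal or adjacent.

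For $v\in L_{i}$, let $D(v)$ be the branch of depth $i$ that contains $v$. Then $v$ is at distance at most $2$ from $c(D(v))$. Let $P_{v}$ visit the vertices $c(D)$, as $D$ runs through the tree from the root to $D(v)$, and then go to $v$ in at most two steps. If $D(u)$ and $D(v)$ are at distance $\tau$ in the tree, then $P_{u}^{-1}P_{v}$ is equivalent to a walk of length at most $\tau+4$. If $u$ and $v$ are adjacent, then $\tau\leq1$.

Put $a(P_{u}^{-1}P_{v})$ in each unspecified position $u,v$. A triad with no specified entry has product $1$. A triad with one specified entry has the product of a closed walk of length at most $1+5$, up to conjugation. With two specified entries, the length is at most $2+6$. Since $\mu(A)=T(A)$, the result follows from (\ref{walk}).
\end{proof}

\begin{example}
\label{z4}The constant in Theorem \ref{chordal} cannot be less than $2$. Give $\mathbb{Z}_{4}$ the norm $\|\pm1\|=1$, $\|2\|=2$, and let
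\[
A=\left[
\begin{array}{rrrrrr}
0&0&1&2&3&x\\
0&0&0&1&0&0\\
3&0&0&0&1&0\\
2&3&0&0&0&0\\
1&0&3&0&0&0\\
-x&0&0&0&0&0
\end{array}
\right].
\]
Then $T(A)=1$. The four triads through the unspecified entry have sums $-x$, $1-x$, $2-x$ and $3-x$, one of which is $2$.
\end{example}

\section{Nearly consistent completions: general patterns\label{s3}}

The tree in the last proof has no counterpart in a general graph. Instead, we choose walks $P_{u}$ and $P_{v}$ that, for adjacent $u$ and $v$, may part and rejoin anywhere along their length, but do so only a few times.

Let $d$ be the graph distance, and let $[x,y]$ denote a shortest path from $x$ to $y$. A graph is \emph{$\delta$-slim} if, for any shortest paths $[x,y]$, $[x,z]$ and $[y,z]$, each vertex of the first is within distance $\delta$ of a vertex of the other two. Let $\delta(G)$ be the least integer $\delta\geq1$ with this property. That a linear filling inequality implies slimness is due to Gromov \cite{Gromov}; see also \cite[Chapter III.H]{BH}. We include a proof, because we need the dependence to be linear.

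\begin{lemma}
\label{slim}For a finite connected graph, $\delta(G)\leq15\,\iota(G)$.
\end{lemma}

\begin{proof}
Assume that $\delta=\delta(G)\geq2$ and that $\iota(G)$ is finite. There are shortest paths as above, and a vertex $m\in[x,y]$ at distance exactly $\delta$ from $U=[x,z]\cup[y,z]$. Call a walk \emph{far} if all of its vertices are at distance at least $\delta$ from $m$.

Let $x^{\prime}$ be the vertex of $[x,y]$ between $x$ and $m$ at distance $\min\{2\delta,d(m,x)\}$ from $m$. Let $x^{\prime\prime}$ be a nearest vertex of $U$ to $x^{\prime}$. A shortest path from $x^{\prime}$ to $x^{\prime\prime}$ is far and has length at most $\delta$. Define $y^{\prime}$ and $y^{\prime\prime}$ in the same way. Then $d(m,x^{\prime\prime})\leq3\delta$ and $d(x^{\prime\prime},y^{\prime\prime})\leq6\delta$.

We claim that a far walk of length at most $24\delta$ joins $x^{\prime\prime}$ to $y^{\prime\prime}$. If both lie on $[x,z]$, or both on $[y,z]$, follow that path. Otherwise, use the subpaths $[x^{\prime\prime},z]$ and $[y^{\prime\prime},z]$ of these two paths. Let $p\in[x^{\prime\prime},z]$ be at distance $\min\{7\delta+1,d(x^{\prime\prime},z)\}$ from $x^{\prime\prime}$. If $p=z$, put $q=z$. If not, $p$ is at distance more than $\delta$ from any $[x^{\prime\prime},y^{\prime\prime}]$, and so is within $\delta$ of some $q\in[y^{\prime\prime},z]$. Also $d(p,m)>4\delta$ in this case, so $[p,q]$ is far. The walk through $x^{\prime\prime},p,q,y^{\prime\prime}$ has length at most $(7\delta+1)+\delta+(14\delta+1)\leq24\delta$, as claimed.

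So there is a closed walk $W$, of length at most $30\delta$, that follows $[x,y]$ from $x^{\prime}$ to $y^{\prime}$ and is far elsewhere. Define real data by
\[
a_{uv}=(f(u)+f(v))(g(v)-g(u)),
\]
in which $f(v)=\max\{\delta-d(m,v),0\}$ and $g(v)=d(x,v)$. The sum along a triad is, up to sign, twice the area of the plane triangle formed by the three points $(g(v),f(v))$. These lie in a unit square, so $T(A)\leq1$. The far part of $W$ contributes nothing to $a(W)$, and the rest contributes $2\sum_{|i|<\delta}(\delta-|i|)=2\delta^{2}$. By (\ref{walk}) and Lemma \ref{basic}(a), $2\delta^{2}\leq30\delta\,\iota(G)$.
\end{proof}

In the next four lemmas, $G$ is a connected $\delta$-slim graph, with $\delta\geq1$ an integer, and $h=16\delta$. Except in Lemma \ref{random}, it may be countably infinite. Fix a vertex $o$ and a breadth-first spanning tree rooted at $o$. Put
\[
|v|=d(o,v),\qquad(u|v)=\tfrac{1}{2}\left(|u|+|v|-d(u,v)\right),
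\]
so that $0\leq(u|v)\leq\min\{|u|,|v|\}$. For an integer $r\geq0$, let $v^{(r)}$ be the ancestor of $v$ in the tree at distance $\min\{r,|v|\}$ from $o$. The following facts are standard \cite{Gromov,BH}; the last uses Frink's chain argument \cite{Frink}.

\begin{lemma}
\label{geom}(a) If $(u|v)\geq r$, or if $u$ and $v$ are adjacent, then $d(u^{(r)},v^{(r)})\leq h$.

(b) If $u$ and $v$ are adjacent and $(u|v)<r$, then $|u|,|v|\leq r$.

(c) There is a metric $\rho$ on the vertices such that, for $u\neq v$,
\[
\tfrac{1}{2}\,3^{-(u|v)/h}\leq\rho(u,v)\leq3^{-(u|v)/h}.
\]
\end{lemma}

\begin{proof}
Every vertex $p\in[u,v]$ has $|p|\geq(u|v)$. Take $p$ to be the last vertex of $[u,v]$ within $\delta$ of $[o,u]$. It is within $\delta+1$ of $[o,v]$, so
\[
|p|+d(p,u)\leq|u|+2\delta,\qquad|p|+d(p,v)\leq|v|+2\delta+2.
\]
Adding gives $|p|\leq(u|v)+2\delta+1$. For any vertex $x$, this $p$ is within $\delta$ of $[u,x]\cup[x,v]$. Therefore
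\begin{equation}
(u|v)\geq\min\{(u|x),(x|v)\}-4\delta. \label{four}
\end{equation}
If $(u|v)\geq r$, two applications of (\ref{four}) to $u^{(r)},u,v,v^{(r)}$ give $(u^{(r)}|v^{(r)})\geq r-8\delta$, that is, $d(u^{(r)},v^{(r)})\leq h$. In (b) we have $|u|+|v|\leq2r$, and $|u|$ and $|v|$ differ by at most $1$. This proves (b), and with it the remaining case of (a).

For (c), let $q(u,v)=3^{-(u|v)/h}$ for $u\neq v$, and $q(u,u)=0$. By (\ref{four}),
\[
q(u,v)\leq2\max\{q(u,x),q(x,y),q(y,v)\}.
\]
We claim that $q(x_{0},x_{k})\leq2S$ for every sequence of vertices, in which $S=\sum_{i}q(x_{i-1},x_{i})$. Choose a step such that the steps before it sum to at most $S/2$, as do those after it. By induction on $k$, the ends of each of the three pieces have $q\leq S$, and the claim follows. Take $\rho(u,v)$ to be the infimum of $S$ over the sequences from $u$ to $v$.
\end{proof}

Call a sequence $\mathcal{P}_{1},\mathcal{P}_{2},\ldots$ of partitions of the vertices \emph{admissible} if any two distinct vertices in one part of $\mathcal{P}_{k}$ have $(u|v)\geq kh$. The partitions need not refine one another. For an edge $uv$, let $K(uv)=\lfloor(u|v)/h\rfloor$, and let $s(uv)$ be the number of $k\leq K(uv)$ for which $\mathcal{P}_{k}$ separates $u$ from $v$.

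\begin{lemma}
\label{comb}Given admissible partitions, there are walks $P_{v}$ from $o$ to $v$ such that, for every edge $uv$, the walk $P_{u}\cdot uv\cdot P_{v}^{-1}$ is built from at most $2s(uv)+2$ closed walks of length at most $12h$.
\end{lemma}

\begin{proof}
Fix a shortest path $[x,y]$ for each ordered pair of vertices, and a representative in each part of each partition. Let $f_{0}(v)=o$. For $k\geq1$, let $f_{k}(v)=x^{(kh)}$, in which $x$ represents the part of $\mathcal{P}_{k}$ containing $v$. By Lemma \ref{geom}(a),
\begin{equation}
d(f_{k}(v),v^{(kh)})\leq h. \label{marker}
\end{equation}
If $|v|<kh$, the part of $v$ is a singleton and $f_{k}(v)=v$. So the walks
\[
P_{v,k}=[f_{0}(v),f_{1}(v)]\cdots[f_{k-1}(v),f_{k}(v)]
\]
are, for large $k$, all equal to one walk $P_{v}$ from $o$ to $v$.

Let $uv$ be an edge and $K=K(uv)$. Put $E_{k}=[f_{k}(u),f_{k}(v)]$ and
\[
Q_{k}=[f_{k-1}(u),f_{k}(u)]\cdot E_{k}\cdot[f_{k-1}(v),f_{k}(v)]^{-1}\cdot E_{k-1}^{-1}.
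\]
By (\ref{marker}) and Lemma \ref{geom}(a), each of the four sides of $Q_{k}$ has length at most $3h$. The closed walk $Z_{k}=P_{u,k}E_{k}P_{v,k}^{-1}$ is equivalent to
\[
P_{u,k-1}\,Q_{k}\,P_{u,k-1}^{-1}\cdot Z_{k-1},
\]
and $Z_{0}$ is trivial. By Lemma \ref{geom}(b), $|u|,|v|<(K+2)h$, so $Z_{K+2}=P_{u}\cdot uv\cdot P_{v}^{-1}$. This walk is therefore built from $Q_{K+2},\ldots,Q_{1}$.

If $E_{k-1}$ and $E_{k}$ are both trivial, then $Q_{k}$ is a path followed by its reverse, and may be omitted. Only $s(uv)$ of $E_{0},\ldots,E_{K}$ can be nontrivial. So at most $2s(uv)$ of $Q_{1},\ldots,Q_{K}$ remain, together with $Q_{K+1}$ and $Q_{K+2}$.
\end{proof}

It remains to make $s(uv)$ small on all edges at once. The first method applies the random partitions of \cite{CKR}, independently at the different scales.

\begin{lemma}
\label{random}Suppose that $G$ has $n\geq4$ vertices. There is a random choice of admissible partitions for which $\mathbb{E}\,s(uv)\leq C\log\log n$ on each edge and, with probability at least $\frac{1}{2}$, every edge has $s(uv)\leq C\sqrt{\log n}$.
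\end{lemma}

\begin{proof}
For each $k$, choose a uniformly random order of the vertices and a radius $R$ uniformly in $[0,3^{-k}/4]$, all choices being independent. Assign each vertex to the first vertex within $\rho$-distance $R$ of it. The resulting parts have diameter at most $3^{-k}/2$, so the partitions are admissible by Lemma \ref{geom}(c).

Fix an edge $uv$, and let $K=K(uv)$, so that $\rho(u,v)\leq3^{-K}$. List the vertices $x_{1},\ldots,x_{n}$ by increasing $\rho$-distance from $\{u,v\}$. If $\mathcal{P}_{k}$ separates $u$ from $v$, the first vertex $x_{l}$, in the random order, that is within $R$ of either is within $R$ of only one. This confines $R$ to an interval of length at most $\rho(u,v)$, and it requires $x_{l}$ to precede $x_{1},\ldots,x_{l-1}$. With $H_{n}=\sum_{l\leq n}1/l$, the probability of separation is therefore at most
\[
4\cdot3^{k}\rho(u,v)H_{n}\leq4H_{n}\,2^{k-K}\qquad(k\leq K).
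\]
Let $j=\lceil\log(4H_{n})\rceil$. Apart from the at most $j+1$ values $K-j,\ldots,K$, every $k\leq K$ is $K-j-i$ with $i\geq1$, and then the probability is at most $2^{-i}$. Hence $\mathbb{E}\,s(uv)\leq j+2$. By independence, the probability that at least $t$ of the latter partitions separate $u$ from $v$ is at most
\[
\sum_{1\leq i_{1}<\cdots<i_{t}}2^{-(i_{1}+\cdots+i_{t})}\leq\prod_{l=1}^{t}\sum_{i\geq l}2^{-i}=2^{-t(t-1)/2}.
\]
For $t=\lceil2\sqrt{\log n}\rceil+1$, this is at most $n^{-2}$. There are fewer than $n^{2}/2$ edges. So, with probability at least $\frac{1}{2}$, all of them have $s(uv)\leq j+t$.
\end{proof}

The second method gives a bound that does not involve $n$. We place the vertices in $\mathbb{R}^{N}$ by Assouad's theorem, as is done for boundaries of hyperbolic spaces in \cite{BS}. We then use grids that have no wall in common.

\begin{lemma}
\label{grid}If all degrees in $G$ are at most $\Delta$, with $\Delta\geq2$, there are admissible partitions with $s(uv)\leq C\delta\log\Delta$ on every edge.
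\end{lemma}

\begin{proof}
We first show that $\rho$ is $M$-doubling, with $M=\Delta^{3h+2}$. Consider the $\rho$-ball with center $x$ and radius $t$. Define $\sigma$ by $3^{-\sigma/h}=2t$, and put $r=\max\{0,\lfloor\sigma\rfloor\}$ and $r^{\prime}=r+2h+1$. Each $y\neq x$ in the ball has $(x|y)\geq r$. So, for all $y$ in the ball, Lemma \ref{geom}(a) gives $d(x^{(r)},y^{(r^{\prime})})\leq3h+1$. Thus $y^{(r^{\prime})}$ takes at most $M$ values. Distinct vertices $y,z$ with the same value have $(y|z)\geq r^{\prime}\geq\sigma+2h$, so $\rho(y,z)\leq2t/9<t/2$. This proves the doubling property.

Apply Theorem \ref{NN} with $\theta=\log_{3}2$, pass to the maximum norm, and rescale. We obtain a map $F$ into $\mathbb{R}^{N}$ such that, for $u\neq v$,
\begin{equation}
2^{-(u|v)/h}\leq\|F(u)-F(v)\|_{\infty}\leq\Lambda\,2^{-(u|v)/h}, \label{embed}
\end{equation}
with $N\leq C\log M$ and $1\leq\Lambda\leq C(\log M)^{3}$.

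For each $k\geq1$, cut every coordinate axis at the \emph{odd} multiples of $2^{-k-1}$. This divides $\mathbb{R}^{N}$ into half-open cubes of side $2^{-k}$. Let $\mathcal{P}_{k}$ consist of their nonempty preimages under $F$. By (\ref{embed}), these partitions are admissible.

Let $uv$ be an edge, and put $K^{\prime}=K(uv)-\lceil\log\Lambda\rceil-2$. Then $\|F(u)-F(v)\|_{\infty}\leq2^{-K^{\prime}-2}$. All cut points used for $k\leq K^{\prime}$ are multiples of $2^{-K^{\prime}-1}$. So, in each coordinate, at most one of them lies in the closed interval between $F(u)$ and $F(v)$. Each cut point is used for only one $k$. Hence at most $N$ of the partitions with $k\leq K^{\prime}$ separate $u$ from $v$, and
\[
s(uv)\leq N+\lceil\log\Lambda\rceil+2\leq C\log M.
\]
Since $\log M=(48\delta+2)\log\Delta$, the claim follows.
\end{proof}

We can now compare the best completion of given data with the lower bound provided by its cycles.

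\begin{theorem}
\label{data}Let $G$ be a connected graph with $n\geq4$ vertices and maximum degree $\Delta$, and let $\delta=\delta(G)$. Every PRM $A$ with graph $G$, over any normed group, satisfies
\[
\mu(A)\leq T^{\ast}(A)\leq C\delta\min\left\{\sqrt{\log n},\ \delta\log\Delta\right\}\mu(A).
\]
Over a real normed space, we also have $T^{\ast}(A)\leq C\delta(\log\log n)\,\mu(A)$.
\end{theorem}

\begin{proof}
Given admissible partitions, take the walks of Lemma \ref{comb} and put $w_{v}=a(P_{v})^{-1}$. By (\ref{built}), (\ref{walk}) and (\ref{cone}),
\begin{equation}
\|w_{u}^{-1}a_{uv}w_{v}\|\leq384\,\delta\,(s(uv)+1)\,\mu(A) \label{error}
\end{equation}
on every edge. The first claim follows from Lemmas \ref{random}, \ref{grid} and \ref{basic}.

In a normed space, use the random partitions of Lemma \ref{random}. Each $w_{v}$ takes finitely many values; let $\overline{w}_{v}$ be its expectation. By convexity of the norm, $\|a_{uv}-\overline{w}_{u}+\overline{w}_{v}\|$ is at most the expectation of the right side of (\ref{error}). Now apply Lemma \ref{basic}(b) to $\overline{w}$.
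\end{proof}

Combining Theorem \ref{data} with Lemmas \ref{basic}(a), \ref{nec} and \ref{slim} gives the main result.

\begin{theorem}
\label{pattern}Let $G$ be a connected graph with $n\geq4$ vertices and maximum degree $\Delta$. Then
\[
\iota(G)\leq\kappa(G)\leq C\,\iota(G)^{2}\min\left\{\sqrt{\log n},\ \iota(G)\log\Delta\right\}.
\]
In particular, $\kappa$ is bounded on a family of connected graphs of bounded degree if and only if $\iota$ is. If $\iota(G)$ is finite, every PRM $A$ with graph $G$ over a real normed space satisfies $T^{\ast}(A)\leq C\,\iota(G)^{2}(\log\log n)\,T(A)$.
\end{theorem}

For general groups, each new entry is a product of specified entries along a walk that is chosen from the pattern alone. The same walks serve for all data, all groups and all norms.

\section{Data that attain the bounds\label{s4}}

The logarithmic lower bounds come from one construction, a variant of the combinatorial horoballs of \cite{GM}. Let $Y_{0},\ldots,Y_{L}$ be disjoint finite graphs, called \emph{layers}, with $Y_{L}$ a single vertex $o$. Suppose that maps $\pi:Y_{j}\rightarrow Y_{j+1}$ are given that send vertices at distance at most $2$ to equal or adjacent vertices. The \emph{tower} on these layers is their union, together with a \emph{vertical} edge from each $y\in Y_{j}$, $j<L$, to $\pi y$, and \emph{slanted} edges from $y$ to the neighbors of $\pi y$ in $Y_{j+1}$.

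\begin{lemma}
\label{tower}Every tower $G$ has $\iota(G)\leq45$.
\end{lemma}

\begin{proof}
If $yy^{\prime}$ is an edge of a layer, then $\{y,y^{\prime},\pi y,\pi y^{\prime}\}$ is a clique. So a walk $y_{0}\cdots y_{r}$ in $Y_{j}$ can be changed into $y_{0},\pi y_{0},\pi y_{1},\ldots,\pi y_{r},y_{r}$ at a cost of at most $2r$ triangles. With at most $\lfloor r/2\rfloor$ more, we can omit every other vertex in $Y_{j+1}$, leaving at most $\lceil r/2\rceil$ steps in that layer.

Let $W$ be a nontrivial closed walk with no slanted step, and let $Y_{j}$ be the lowest layer that it visits. If $W$ lies in $Y_{j}$, apply this operation to all of $W$, so that $r\geq2$, and remove the two vertical steps by conjugation. The length falls by at least $\lfloor r/2\rfloor$. Otherwise, start $W$ outside $Y_{j}$, and apply the operation to a maximal run of $r\geq0$ steps in $Y_{j}$. The new vertical steps cancel those that enter and leave the run, and the length falls by at least $\lfloor r/2\rfloor+2$. In both cases, the cost is at most $7$ times the fall in length. By induction, the area of $W$ is at most $7$ times its length.

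One triangle changes a slanted step into a vertical step and a step within a layer. Thus a cycle of length $k\geq3$ has area at most $k+14k\leq45(k-2)$.
\end{proof}

For $1\leq j\leq L$, let $\phi_{j}:Y_{j}\rightarrow\Gamma$ satisfy $\|\phi_{j}(z)\phi_{j}(z^{\prime})^{-1}\|\leq1$ on the edges of $Y_{j}$. Suppose that the values of all the $\phi_{j}$ commute. Extend $\phi_{j}$ to the lower layers by $\phi_{j}(y)=\phi_{j}(\pi y)$, and let $\phi=\phi_{1}\cdots\phi_{L}$ on $Y_{0}$.

\begin{lemma}
\label{smooth}There is a PRM $A$ on the tower, with $T(A)\leq1$, that has the following property. If $A$ has a completion $B$ with $T(B)=t$, then there is a map $\psi:Y_{0}\rightarrow\Gamma$ such that
\[
\|\psi(y)\phi(y)^{-1}\|\leq Lt\qquad\text{and}\qquad\|\psi(y)\psi(y^{\prime})^{-1}\|\leq t
\]
for all vertices $y$ and all edges $yy^{\prime}$ of $Y_{0}$.
\end{lemma}

\begin{proof}
For an edge $xx^{\prime}$ whose lowest layer is $Y_{i}$, put
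\[
a_{xx^{\prime}}=\prod_{j>i}\phi_{j}(x)\phi_{j}(x^{\prime})^{-1}.
\]
A triangle with at least two vertices in its lowest layer has product $1$. Any other triangle has one vertex in some $Y_{i}$ and two vertices $z,z^{\prime}$ in $Y_{i+1}$. Its product is $\phi_{i+1}(z)\phi_{i+1}(z^{\prime})^{-1}$ or the inverse. So $T(A)\leq1$.

Given $B$, let $w_{x}=b_{xo}$. Then $\|w_{x}^{-1}a_{xx^{\prime}}w_{x^{\prime}}\|\leq t$ on each edge. Since $w_{o}=1$ and vertical edges have entry $1$, we get $\|w_{y}\|\leq Lt$ on $Y_{0}$. The map $\psi(y)=w_{y}^{-1}\phi(y)$ has both properties.
\end{proof}

\begin{theorem}
\label{lowgroup}For each $p\geq1$, there is a connected graph $G$ with $\iota(G)\leq45$, at most $2^{3p^{2}+1}$ vertices and maximum degree at most $12^{p}$, and a PRM $A$ with graph $G$ over $\mathbb{Z}^{p}$, with the $\ell_{1}$ norm, such that $T(A)\leq1$ and $T^{\ast}(A)\geq p/2$.
\end{theorem}

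\begin{proof}
Let $L=3p$ and $Y_{j}=\{0,1,\ldots,2^{L-j}-1\}^{p}$. Distinct points of a layer are adjacent if they differ by at most $1$ in every coordinate. Let $\pi$ halve each coordinate and round down. The tower has at most $2\cdot2^{Lp}$ vertices, and its degrees are at most $3^{p}+3^{p}+6^{p}\leq12^{p}$.

For $j\leq p$, let $\phi_{j}(z)=z_{j}e_{j}$, in which $e_{j}$ is the $j$th unit vector. For $j>p$, let $\phi_{j}=0$. The $j$th coordinate of $\phi(y)$ is then $\lfloor y_{j}/2^{j}\rfloor$. It is $0$ on the face $y_{j}=0$ of $Y_{0}$, and at least $4^{p}-1\geq3p^{2}$ on the opposite face.

Take $A$ from Lemma \ref{smooth}, and suppose that a completion has $T(B)=t<p/2$. Then $\|\psi(y)-\phi(y)\|_{1}<3p^{2}/2$. Let $\varepsilon_{j}(y)$ be $-1$ if the $j$th coordinate of $\psi(y)$ is less than $3p^{2}/2$, and $+1$ otherwise. Then $\varepsilon_{j}=-1$ on the face $y_{j}=0$, and $\varepsilon_{j}=+1$ on the opposite face. Extend $\varepsilon=(\varepsilon_{1},\ldots,\varepsilon_{p})$ multilinearly over each unit cube. This gives a continuous map on $[0,2^{L}-1]^{p}$ whose $j$th coordinate has opposite signs on the $j$th pair of faces. By the Poincar\'{e}--Miranda theorem \cite{Kulpa}, such a map has a zero.

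At this zero, the interpolation coefficients form a probability distribution on the corners of one unit cube, under which each $\varepsilon_{j}$ has mean $0$. For two independent samples $y,y^{\prime}$, the expected number of $j$ with $\varepsilon_{j}(y)\neq\varepsilon_{j}(y^{\prime})$ is $p/2$. So some two corners differ in at least $p/2$ signs. They are adjacent in $Y_{0}$ and, as $\psi$ has integer coordinates, $\|\psi(y)-\psi(y^{\prime})\|_{1}\geq p/2>t$. This contradicts Lemma \ref{smooth}.
\end{proof}

For normed spaces, we replace the grid by an expander. There is a constant $C_{0}\geq1$ such that, for every large even $m$, some $3$-regular graph $Y$ on $m$ vertices satisfies
\begin{equation}
\mathbb{E}_{y,y^{\prime}\in Y}\|\xi(y)-\xi(y^{\prime})\|_{1}\leq C_{0}\,\mathbb{E}_{\text{edges }yy^{\prime}}\|\xi(y)-\xi(y^{\prime})\|_{1} \label{exp}
\end{equation}
for every map $\xi$ from $Y$ to a real coordinate space. The averages are over independent uniform vertices and over uniform edges. For indicator functions this is edge expansion \cite{HLW}, and the general case follows by integrating over the level sets of each coordinate.

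\begin{theorem}
\label{lowspace}For each large $L$, there is a connected graph $G$ on $n$ vertices, with $\iota(G)\leq45$ and $\log\log n\leq2L+2$, and a PRM $A$ with graph $G$ over a finite-dimensional real normed space, such that $T(A)\leq1$ and $T^{\ast}(A)\geq(L-1)/(4C_{0})$.
\end{theorem}

\begin{proof}
Let $R=4^{L}$ and $m=4^{R}$, and take $Y$ as above, with distance $d_{Y}$. For $j<L$, let $Y_{j}$ be a copy of its vertex set, in which distinct vertices are adjacent when $d_{Y}\leq2^{j}$. Let $\pi$ be the identity, except that the last map is constant. The tower has $n=Lm+1\leq m^{2}$ vertices, so $\log\log n\leq2L+2$.

Put $f_{y}(z)=\max\{1-d_{Y}(y,z)/R,\,0\}$, and give $\mathbb{R}^{Y}$ the norm
\[
\|\sigma\|=\max\left\{\tfrac{1}{2}\|\sigma\|_{1},\ 2^{L}\max_{y}|\langle\sigma,f_{y}\rangle|\right\}.
\]
The unit vectors satisfy $\|e_{z}-e_{z^{\prime}}\|\leq1$ when $d_{Y}(z,z^{\prime})\leq2^{L}$. Let $\Gamma$ be the direct sum of $L-1$ copies of this space, with the sum of their norms. For $1\leq j<L$, let $\phi_{j}(z)$ be $e_{z}$ in the $j$th copy, and let $\phi_{L}=0$.

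Take $A$ from Lemma \ref{smooth}, and a completion with $T(B)=t$. We may assume that $t\leq L$. Each component $\psi_{j}$ of $\psi$ then satisfies $\|\psi_{j}(y)-e_{y}\|\leq L^{2}$. For large $L$, this gives
\[
\langle\psi_{j}(y),f_{y}\rangle\geq1-L^{2}2^{-L}\geq\tfrac{3}{4},\qquad\|\psi_{j}(y)\|_{1}\leq1+2L^{2}.
\]
For each $z$, at most $3^{R}$ vertices $y$ have $f_{y}(z)\neq0$. So, for each fixed $y^{\prime}$,
\[
\mathbb{E}_{y}\langle\psi_{j}(y^{\prime}),f_{y}\rangle\leq(1+2L^{2})(3/4)^{R}\leq\tfrac{1}{4}.
\]
Since $0\leq f_{y}\leq1$, it follows that
\[
\mathbb{E}_{y,y^{\prime}}\|\psi_{j}(y)-\psi_{j}(y^{\prime})\|_{1}\geq\mathbb{E}_{y,y^{\prime}}\langle\psi_{j}(y)-\psi_{j}(y^{\prime}),f_{y}\rangle\geq\tfrac{1}{2}.
\]
By (\ref{exp}), the average of $\|\psi_{j}(y)-\psi_{j}(y^{\prime})\|$ over the edges of $Y_{0}=Y$ is at least $1/(4C_{0})$. Summing over $j$ and using Lemma \ref{smooth}, we get $t\geq(L-1)/(4C_{0})$.
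\end{proof}

Adding pendant vertices changes neither $\iota(G)$ nor $T(A)$, and cannot decrease $T^{\ast}(A)$. So Theorems \ref{lowgroup} and \ref{lowspace} give lower bounds of orders $\sqrt{\log n}$ and $\log\log n$ for all large $n$. Theorem \ref{lowgroup} also gives the order $\log\Delta$ for all large $\Delta$. With Theorem \ref{pattern} and Lemma \ref{basic}, this proves the table in the introduction.

Finally, the exponent $2$ in the bound $C\iota(G)^{2}\sqrt{\log n}$ cannot be lowered. The obstruction is a discrete version of the magnetic monopole.

\begin{example}
Glue two $m$-by-$m$ grids of squares, $m\geq2$, along their boundaries, and join a new vertex in each square to its four corners. The resulting graph $G$ has $4m^{2}+2$ vertices, and its triangles are the $N=8m^{2}$ faces of a sphere.

Each row of squares, taken in both grids, forms a band, and so does each column. A cycle of length $k$ meets at most $2k$ bands of each kind. If $2k<m$, the bands that it misses have a connected union, and so lie on one side of it. The other side then has at most $32k^{2}\leq16mk$ faces. If $2k\geq m$, then $N\leq16mk$. In both cases the area of the cycle is at most $16mk$, so $\iota(G)\leq48m$.

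Give $\mathbb{Z}_{N}$ the norm of cyclic distance from $0$. Values on the oriented faces of a sphere are the triad sums of some PRM whenever their total is $0$. So there is an $A$ in which every positively oriented face has sum $1$, and $T(A)=1$. Suppose that a completion has $T(B)<N/4$, and fix a vertex $o$. Represent $b_{oi}+a_{ij}+b_{jo}$ by the integer $r_{ij}=-r_{ji}$ of absolute value less than $N/4$. The sum of $r$ around a face is congruent to $1$ and less than $3N/4$ in absolute value, so it equals $1$. But these sums cancel when added over all the faces. Hence $\kappa(G)\geq N/4=2m^{2}$.
\end{example}

\section{Combings of hyperbolic groups\label{s5}}

Lemmas \ref{comb} and \ref{grid} do not require the graph to be finite, so they apply to Cayley graphs. A finitely presented group is \emph{word hyperbolic} if its Cayley graph is $\delta$-slim for some $\delta$. The \emph{area} of a word that represents the identity is the least number of conjugates of relators and their inverses of which it is a product in the free group. Hyperbolicity is equivalent to a bound on area that is linear in the length of the word \cite{Gromov,BH}.

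\begin{theorem}
\label{hyp}A group $H$ with a finite presentation $\langle S\mid R\rangle$ is word hyperbolic if and only if there are words $p_{g}$, representing the elements $g\in H$, such that the words $p_{g}\,s\,p_{gs}^{-1}$, with $g\in H$ and $s\in S\cup S^{-1}$, have uniformly bounded area.
\end{theorem}

\begin{proof}
Let $H$ be hyperbolic, and regard its Cayley graph as a simple graph. Label one direction of each edge by a letter that represents it, and the other direction by the inverse letter. Take $o=1$, and let $p_{g}$ be the label of the walk $P_{g}$ given by Lemmas \ref{comb} and \ref{grid}. If $s^{\prime}$ labels the edge from $g$ to $gs$, then $p_{g}s^{\prime}p_{gs}^{-1}$ is a product of boundedly many conjugates of words of length at most $12h$ that represent the identity. (If $gs=g$, take $s^{\prime}$ to be empty.) Replacing $s^{\prime}$ by $s$ adds one conjugate of the word $s(s^{\prime})^{-1}$. Only finitely many short words occur, so the areas are bounded.

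Conversely, suppose that $s_{1}\cdots s_{k}$ represents the identity, and let $g_{i}=s_{1}\cdots s_{i}$. The product of the words $p_{g_{i-1}}s_{i}p_{g_{i}}^{-1}$ is conjugate to $s_{1}\cdots s_{k}$ in the free group. So the area of that word is at most a constant times $k$.
\end{proof}

Gersten \cite{Gersten} studied the weaker property in which the paths are replaced by integral $1$-chains, and called the groups that have it \emph{metabolic}. They are hyperbolic. Mineyev \cite{Mineyev} proved the converse for chains with real coefficients. Theorem \ref{hyp} gives the converse with integer coefficients, and indeed with paths. We do not know of an earlier proof.

\section{Conclusions\label{s6}}

We have shown three things about comparisons with values in an arbitrary normed group. 1) On a chordal pattern, completion need never increase the triad measure by more than a factor of $6$. 2) On patterns of bounded degree, a uniform factor exists exactly when cycles can be filled with a number of triangles proportional to their length. 3) Without a bound on the degree, the same filling condition permits a loss of order $\sqrt{\log n}$ for groups, and $\log\log n$ for normed spaces, and no more.

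The best constant for chordal graphs lies between $2$ and $6$, and we have not determined it. Nor have we determined the joint dependence of $\kappa$ on $\iota$ and $n$, or on $\iota$ and $\Delta$. The logarithmic lower bounds use groups of growing dimension, so better bounds may hold for a fixed group, such as the rotations of $3$-space.

\end{document}
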